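# Discarded Edges Govern Generalization in Graph Neural Networks: A Near-Optimal Structural Complexity for Every Graph

Claude

*Autonomous unpublished manuscript*

## Abstract

A graph neural network (GNN) with attention or learned edge masks uses the training labels to decide which edges carry messages. Wang et al. (2026) asked how much this affects generalization, and gave upper bounds that grow with the number of effective edges. We answer their question for unrestricted attention on every graph, and find that the cost comes from the edges that are *discarded*. Suppose that each layer discards at most a fraction $\delta$ of the edges. We first prove that the Dirichlet energy after $L$ nonexpansive layers is $O(1/L+\delta\log(e/\delta))$, whatever the graph, the width and the attention mechanism. We then define a structural complexity $\kappa(\delta)$ from the resolvent of the Laplacian. For $L\ge1/\delta$ and $m\ge\kappa(\delta)$ labels, the worst-case generalization gap and the minimax excess risk both equal $\sqrt{\kappa(\delta)/m}$ up to logarithms of $L$. At every depth and fixed accuracy, the sample complexity is that of fixed aggregation plus $\kappa(\delta)$, up to such logarithms. These results justify a regularizer that rewards the entropy of attention.

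## 1 Introduction

Graph convolutional networks (GCNs) average over neighbors with fixed weights. Graph attention networks (GATs), graph transformers (GTs) and GCNs with learned masks fit these weights to the data. They can therefore overfit in two ways: through their weight matrices and through the structure they select.

Wang et al. (2026) proposed to measure the second effect by the number $\eta$ of effective edges. Their hypothesis classes bound the features and the spectral norms of the value weights, but leave the width and the attention scores free. They link edges to Dirichlet energy and state generalization bounds that increase with $\eta$.

This leaves the main question open. Their GCN bound contains $\eta/\sqrt m$, which is at least $\sqrt m$. Their proofs for attention hold the attention matrices fixed while averaging over the Rademacher signs, so they do not account for learning those matrices. No lower bound shows that $\eta$ is the right quantity.

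We keep their view that attention is unrestricted, and determine its statistical cost. Let $\delta$ be the fraction of edges that are not effective in a layer. Let $\mathcal L$ be the combinatorial Laplacian divided by the sum of the degrees. The relevant quantity is

$$\kappa(\delta)=\sup_\mu\ \operatorname{tr}\big[\delta M(\delta M+\mathcal L)^{-1}\big],\qquad M=\operatorname{diag}(\mu),$$

where $\mu$ ranges over positive probability vectors on the nodes.

Our contributions are as follows.

1. We bound the Dirichlet energy of the last layer by $O(1/L+r+\delta\log(e/\delta))$, where $e^r$ is the Lipschitz constant of one layer (Theorem 1). Conversely, a labeling of small energy can be fitted at any depth by discarding few edges (Theorem 2).
2. We prove upper and minimax lower bounds in terms of $\kappa$. For $L\ge1/\delta$ they match on every graph, up to logarithms of $L$ (Theorem 3).
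3. We separate the two kinds of overfitting at every depth. For any class of nonexpansive weights, learning the structure adds a term that depends only on $\kappa(\delta)\log^2(2L)/m$ (Theorem 4).

Section 2 fixes the setting and reviews earlier work. Section 3 studies fitting capacity. Section 4 proves the generalization bounds and derives the regularizer. Section 5 concludes.

## 2 Preliminaries

### 2.1 Notation

Let $G=(V,E)$ be an undirected graph with $n$ nodes and a self-loop at each node. The neighborhood $\mathcal N(v)$ contains $v$. Put $d_v=|\mathcal N(v)|$ and $\eta_0=\sum_vd_v$. Fixed aggregation is the matrix $P_{vu}=\mathbf 1[u\in\mathcal N(v)]/d_v$, which is reversible with respect to $\pi_v=d_v/\eta_0$. We set $\Pi=\operatorname{diag}(\pi)$ and $\mathcal L=\Pi(I-P)$.

For signals $H,H':V\to\mathbb R^p$, let $|H_v|$ be the Euclidean norm, $\langle H,H'\rangle=\sum_v\pi_vH_v\cdot H'_v$, and $\|H\|^2=\langle H,H\rangle$. The letters $c,C$ denote positive absolute constants.

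The graph and its features are fixed and known. The learner sees $m$ independent pairs $(v_j,y_j)$ from an arbitrary distribution $\mathcal D$ on $V\times\{\pm1\}$, with node marginal $\mu$. We use the ramp loss $\min\{1,\max\{0,1-2yf_v\}\}$, with population risk $\epsilon(f)$ and empirical risk $\hat\epsilon(f)$. For $\mathcal F\subseteq[-1,1]^V$ and independent uniform signs $\zeta_j$, define

$$\mathfrak R_{m,\mu}(\mathcal F)=\mathbb E\sup_{f\in\mathcal F}\frac1m\sum_j\zeta_jf_{v_j},\qquad \Gamma_m(\mathcal F)=\sup_{\mathcal D}\mathbb E\sup_{f\in\mathcal F}\big(\epsilon(f)-\hat\epsilon(f)\big),$$

$$\mathfrak M_m(\mathcal F)=\inf_{\hat f}\sup_{\mathcal D}\Big(\mathbb E\,\epsilon(\hat f)-\inf_{f\in\mathcal F}\epsilon(f)\Big).$$

Here $\hat f$ ranges over all learning rules. Empirical risk minimization, symmetrization and contraction give the standard inequalities

$$\mathfrak M_m(\mathcal F)\le\Gamma_m(\mathcal F)\le4\sup_\mu\mathfrak R_{m,\mu}(\mathcal F).\tag{1}$$

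### 2.2 Graph Neural Networks

A network of depth $L$ starts from a signal with $|H^{(0)}_v|\le1$ and computes

$$H_v^{(k)}=\Phi_k\Big(\mathop{\big\Vert}_{i}\ \sum_{u\in\mathcal N(v)}\alpha^{(k,i)}_{vu}H^{(k-1),i}_u\Big),\qquad k=1,\dots,L.\tag{2}$$

The coordinates of $H^{(k-1)}$ are split into blocks $H^{(k-1),i}$, one for each head, and $\Vert$ is concatenation. Each row $\alpha_v^{(k,i)}$ is a probability vector on $\mathcal N(v)$. We assume nothing about how these rows are computed. The map $\Phi_k$ takes values in the unit ball and is $e^r$-Lipschitz. It contains the activation, any feed-forward block, and the value weights of the next layer. The output $f=H^{(L)}$ is scalar.

We call $(H^{(0)},\Phi_1,\dots,\Phi_L)$ the *backbone*, and call it *nonexpansive* if $r=0$. For example, take a single-head ReLU GAT with feature norms at most $B$ and spectral norms at most $R_k$. After division by $B\prod_kR_k$ it is nonexpansive, at any width. Setting every attention matrix equal to $P$ gives a GCN with mean aggregation.

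### 2.3 Generalization Theory for Graph Neural Networks

The stability bounds of Verma and Zhang (2019) and the transductive bounds of Esser et al. (2021) concern fixed aggregation. For attention, Edelman et al. (2022) and Trauger and Tewari (2024) need norm bounds on the scores. Yang et al. (2026) and Dooley et al. (2026) need no such norms, but their bounds grow with the number of parameters. Fan and Tan (2026) and Zhang et al. (2026) give upper bounds for sparse attention with input-independent supports, and these increase with the support size. None of these results covers unrestricted attention at unrestricted width.

Oono and Suzuki (2020) and Cai and Wang (2020) prove smoothing for GCNs at a rate set by the spectral gap. Wu et al. (2023) treat attention whose weights are bounded below on every edge; see also Ed-dib and Aboussalah (2026). Theorem 1 needs neither a spectral gap nor such a lower bound.

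Bounding a Laplacian-regularized class by a kernel trace is classical (Zhang, 2005; Ando and Zhang, 2006), and Lemma 3 is of this type. Lemma 4 uses the roots of a random spanning forest and their Schur complement, as studied by Avena and Gaudillière (2018) and Avena et al. (2017). Our contribution is the two-sided reduction of deep nonlinear attention networks to these objects.

## 3 Overfitting in GNNs Caused by Learned Structure

This section shows that the number of discarded edges controls how rough a function a deep network can fit.

### 3.1 Smoothness and Effective Edges

**Definition 1 (Dirichlet energies).** Let $\operatorname{Var}_v(H)=\sum_uP_{vu}|H_u-(PH)_v|^2$. The one-step and two-step energies are

$$\mathcal E(H)=\langle H,(I-P)H\rangle=\tfrac12\sum_{v,u}\pi_vP_{vu}|H_u-H_v|^2,$$

$$\mathcal V(H)=\langle H,(I-P^2)H\rangle=\sum_v\pi_v\operatorname{Var}_v(H).$$

They satisfy $(1+\lambda_{\min}(P))\mathcal E\le\mathcal V\le2\mathcal E$. Using $\mathcal V$ in the upper bounds lets us include nearly bipartite graphs.

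**Definition 2 (Effective edges).** Head $i$ of layer $k$ has $\eta_v^{(k,i)}=\big(\sum_u(\alpha_{vu}^{(k,i)})^{1/2}\big)^2$ effective edges at $v$, and $\eta^{(k,i)}=\sum_v\eta_v^{(k,i)}$ in total. Put $\delta^{(k)}_v=\sum_i(1-\eta_v^{(k,i)}/d_v)$. The *deficit* of the network is

$$\max_k\sum_v\pi_v\delta_v^{(k)}=\max_k\sum_i\Big(1-\frac{\eta^{(k,i)}}{\eta_0}\Big).$$

**Remark 1.** The count $\eta_v$ is the diversity number of order $1/2$ (Hill, 1973). It equals $s$ for a row that is uniform on $s$ neighbors. For a hard mask, the deficit is therefore exactly the fraction of deleted edges. Thresholded counts also control it: if $\eta_\tau$ entries of a head satisfy $\alpha_{vu}\ge(1-\tau)/d_v$, that head contributes at most $\tau+2(1-\eta_\tau/\eta_0)$.

We treat attention as a perturbation of $P$. For $b:V\to[0,\infty)$, call a signal $e$ *$b$-admissible for $H$* if, for every $v$,

$$|e_v|\le\sqrt{b_v\operatorname{Var}_v(H)}+b_v\qquad\text{and}\qquad|e_v|^2\le b_v.$$

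**Lemma 1.** *Let $|H_u|\le1$ for all $u$. Let $p,q$ be probability vectors, and put $h^2=\sum_u(\sqrt{p_u}-\sqrt{q_u})^2$. Then*

$$\Big|\sum_u(p_u-q_u)H_u\Big|\le\min\Big\{2h,\ 2h\sqrt{\operatorname{Var}_q(H)}+2h^2\Big\}.\tag{3}$$

*Consequently, (2) has the form $H^{(k)}=\Phi_k(PH^{(k-1)}+e^{(k)})$, where $e^{(k)}$ is $8\delta^{(k)}$-admissible for $H^{(k-1)}$.*

*Proof.* Cauchy–Schwarz gives $\sum_u|p_u-q_u|\le2h$, which is the first bound. For the second, subtract the $q$-mean from $H$, write $p-q=2\sqrt q(\sqrt p-\sqrt q)+(\sqrt p-\sqrt q)^2$, and apply Cauchy–Schwarz to the first term.

Now take $p=\alpha_v^{(k,i)}$ and $q=P_v$. Then $h_i^2=2\big(1-(\eta_v^{(k,i)}/d_v)^{1/2}\big)$, so $\sum_ih_i^2\le2\delta_v^{(k)}$. The first bound in (3) gives $|e_v|^2\le8\delta_v^{(k)}$. The variances of the blocks add up to $\operatorname{Var}_v(H)$. The second bound and Cauchy–Schwarz over the heads therefore give $|e_v|\le(8\delta_v^{(k)}\operatorname{Var}_v(H))^{1/2}+4\delta_v^{(k)}$. ∎

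### 3.2 Impact of Discarded Edges on the Fitting Capacity of GNNs

The deficit is only an average, so attention may spend it exactly where the signal varies most. We handle this with an energy whose scale shrinks toward the output layer, together with a discrete Caccioppoli inequality.

**Lemma 2.** *Let $P$ be any stochastic matrix that is reversible for a positive measure $\pi$, not necessarily normalized. Suppose that $H^{(k)}=\Phi_k(PH^{(k-1)}+e^{(k)})$ for $k=1,\dots,L$, that all $|H_v^{(k)}|\le1$, and that each $\Phi_k$ is $e^r$-Lipschitz with $r\ge0$. Suppose that $e^{(k)}$ is $b^{(k)}$-admissible for $H^{(k-1)}$, with $\sum_v\pi_vb_v^{(k)}\le\beta$. Then, for every integer $1\le T\le L$,*

$$\mathcal V(H^{(L)})\le Ce^{2rT}\Big(\frac{\|H^{(L-T)}\|^2}{T}+\beta\log(2T)\Big).$$

*Proof.* Let $\Delta=I-P^2$, whose spectrum lies in $[0,1]$. For $t\ge1$, put

$$R_t=(I+t\Delta)^{-1}=\frac1{1+t}\sum_{s\ge0}\Big(\frac t{1+t}\Big)^sP^{2s},\qquad U_t(H)=\langle H,\Delta R_tH\rangle.$$

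The matrix $R_t$ is stochastic and reversible, and

$$tU_t(H)=\langle H,(I-R_t)H\rangle=\tfrac12\sum_{v,u}\pi_v(R_t)_{vu}|H_u-H_v|^2.$$

Hence $U_t(\Phi_k(H))\le e^{2r}U_t(H)$. Also $U_t(H)\le\|H\|^2/t$ and $\mathcal V\le2U_1$.

Suppose that $|H_v|\le1$ and that $e$ is $b$-admissible for $H$, with $\sum_v\pi_vb_v\le\beta$. We claim that

$$U_t(PH+e)\le U_{t+1/2}(H)+69\beta/t.\tag{4}$$

*Step 1: dissipation.* Split $H=F+J$ with $F=R_tH$. Then $|F_v|\le1$, $|J_v|\le2$ and $\Delta F=J/t$. Put

$$Q=\mathcal V(J)+\|J\|^2/t=t\langle H,\Delta^2R_tH\rangle.$$

For $x\in[0,1]$,

$$\frac{x}{1+(t+\frac12)x}-\frac{x(1-x)}{1+tx}\ge\frac{x^2}{2(1+tx)}.$$

The spectral theorem gives $tU_t(PH)\le tU_{t+1/2}(H)-Q/2$. Since $(I-R_t)PH=PJ$, expanding the quadratic form yields

$$tU_t(PH+e)\le tU_{t+1/2}(H)-Q/2+2\langle PJ,e\rangle+\|e\|^2.\tag{5}$$

*Step 2: a Caccioppoli inequality.* We show that

$$\sum_v\pi_v|(PJ)_v|^2\operatorname{Var}_v(H)\le32Q.\tag{6}$$

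Let $\mathsf E$ denote summation over triples $(v,u,w)$ with weights $\pi_vP_{vu}P_{vw}$. For any signals $A$ and $B$, we have $\langle A,\Delta B\rangle=\frac12\mathsf E[(A_u-A_w)\cdot(B_u-B_w)]$. Put $j_v=|J_v|$ and $Y=\mathsf E[j_u^2|F_u-F_w|^2]$. By symmetry in $u$ and $w$,

$$\langle j^2F,\Delta F\rangle=\tfrac12Y+\tfrac14\mathsf E\big[(j_u^2-j_w^2)(F_u+F_w)\cdot(F_u-F_w)\big].$$

The left side is at most $2\|J\|^2/t$, because $\Delta F=J/t$. The last term has absolute value at most

$$\tfrac12\mathsf E\big[|j_u-j_w|(j_u+j_w)|F_u-F_w|\big]\le\tfrac12\sqrt{2\mathcal V(J)}\sqrt{4Y}\le Y/4+2\mathcal V(J).$$

Thus $Y\le8Q$. Next, $|(PJ)_v|^2\le2j_u^2+2|J_u-(PJ)_v|^2$, so

$$\sum_v\pi_v|(PJ)_v|^2\operatorname{Var}_v(F)=\tfrac12\mathsf E\big[|(PJ)_v|^2|F_u-F_w|^2\big]\le Y+4\mathcal V(J)\le12Q.$$

Now (6) follows from $\operatorname{Var}_v(H)\le2\operatorname{Var}_v(F)+2\operatorname{Var}_v(J)$ and $|(PJ)_v|\le2$.

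*Step 3: absorption.* Admissibility, Cauchy–Schwarz and (6) give

$$2\langle PJ,e\rangle+\|e\|^2\le2\sqrt{32\beta Q}+5\beta\le Q/2+69\beta.$$

Together with (5), this proves (4).

*Step 4: iteration.* Put $t_k=1+(L-k)/2$. By (4),

$$U_{t_k}(H^{(k)})\le e^{2r}\big(U_{t_{k-1}}(H^{(k-1)})+69\beta/t_k\big).$$

Iterate over $L-T<k\le L$. The lemma follows from $t_L=1$, $t_{L-T}\ge T/2$ and $\sum_k1/t_k\le2\log(2T)$. ∎

**Theorem 1.** *On every graph, a network (2) with $r\in[0,1]$ and deficit at most $\delta\in(0,1]$ satisfies*

$$\mathcal V(H^{(L)})\le C\omega,\qquad\text{where}\quad\omega=\frac1L+r+\delta\log\frac e\delta.$$

*Proof.* Apply Lemmas 1 and 2 with $\beta=8\delta$ and $T=\lfloor\min\{L,1/r,1/\delta\}\rfloor$. ∎

**Remark 2.** The weights and the structure enter additively, and no product of layer norms appears.

We now prove a converse. For disjoint sets $S_+,S_-\subseteq V$, their effective conductance is

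$$\operatorname{cap}(S_+,S_-)=\min\{\mathcal E(g):g=1\text{ on }S_+,\ g=0\text{ on }S_-\}.$$

**Theorem 2.** *For every graph, every $L\ge1$ and all disjoint $S_+,S_-$, there are an input $y\in\{\pm1\}^V$ and one attention matrix $\alpha$ with the following properties. The output $f=\alpha^Ly$ is at least $3/4$ on $S_+$ and at most $-3/4$ on $S_-$. The deficit is at most $C\log^2(2L)\operatorname{cap}(S_+,S_-)$.*

*Proof.* Let $g:V\to[0,1]$ attain the minimum. Then $(Pg)_v=g_v$ outside $S_+\cup S_-$. Set $y_v=1$ if $g_v\ge1/2$, and $y_v=-1$ otherwise. Put

$$K=2\log(16L),\qquad x_{vu}=-Ky_v(g_u-g_v),\qquad s_v^2=\sum_uP_{vu}x_{vu}^2.$$

We tilt $P$ by $w(x)=x/(e^x-1)$, the weight used by Scharfetter and Gummel (1969). This function is positive and $1$-Lipschitz, with $w(0)=1$. Thus $Z_v=\sum_uP_{vu}w(x_{vu})\ge1-s_v$. If $s_v\le1/2$, set $\alpha_{vu}=P_{vu}w(x_{vu})/Z_v$. Otherwise set $\alpha_{vv}=1$.

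*Deficit.* If $s_v>1/2$, then $\delta_v\le1\le4s_v^2$. If $s_v\le1/2$, then

$$\delta_v=\frac{Z_v-\big(\sum_uP_{vu}\sqrt{w(x_{vu})}\big)^2}{Z_v}\le2\sum_uP_{vu}\big(\sqrt{w(x_{vu})}-1\big)^2\le2s_v^2.$$

The deficit is therefore at most $4\sum_v\pi_vs_v^2=8K^2\mathcal E(g)$.

*Output.* Suppose that $g_v<1/2$ and $s_v\le1/2$. Since $w(x)(e^x-1)=x$,

$$\sum_u\alpha_{vu}e^{Kg_u}-e^{Kg_v}=\frac{e^{Kg_v}}{Z_v}\sum_uP_{vu}x_{vu}.$$

This is zero if $v\notin S_-$, and at most $s_v/Z_v\le1$ if $v\in S_-$. When $s_v>1/2$, the left side is zero.

Run the Markov chain $(X_k)$ with kernel $\alpha$ from a node of $S_-$. Let $\tau$ be its first visit to $\{g\ge1/2\}$. The increment bound gives $\mathbb E\exp(Kg_{X_{\min(\tau,L)}})\le1+L$. Hence

$$\Pr(\tau\le L)\le(1+L)e^{-K/2}\le1/8,$$

and $f=\mathbb E\,y_{X_L}\le-3/4$ on $S_-$. The same argument with $1-g$ applies to $S_+$. ∎

**Remark 3 (Realization by softmax attention).** Ordinary dot-product attention reproduces this network to any accuracy. Replace $\alpha$ by $\alpha'=(1-s)\alpha+s(2I+P)/3$, which is positive on all edges. Its determinant is a polynomial in $s$ that is nonzero at $s=1$, so $\alpha'$ is invertible for small $s>0$. Give node $v$ the input $(\sqrt{1-s}\,y_v,\sqrt s\,\mathbf e_v)$, where $\mathbf e_v$ is one-hot, and use identity value weights. Every hidden matrix $H$ then has rank $n$. Hence some query–key matrix $\Theta$ satisfies $(H\Theta H^\top)_{vu}=\log\alpha'_{vu}$ on all edges.

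Up to a fixed affine rescaling, the input $y$ can come from a spectrally bounded ReLU encoder on one-hot features. Take $n$ orthonormal zero-sum vectors in $\{\pm N^{-1/2}\}^N$, and let column $v$ of $W$ be $(1+y_v)/2$ times the $v$-th of them. Then $\|W\|_2\le1$ and $N^{-1/2}\mathbf 1^\top\operatorname{ReLU}(W\mathbf e_v)=(1+y_v)/4$.

## 4 Generalization of GNNs Based on Discarded Edges

Theorems 1 and 2 reduce the capacity of deep attention to that of bounded functions of small energy. We now compute the latter, and then extend the analysis to shallow networks.

### 4.1 Resolvent-Based Structural Complexity

**Definition 3 (Structural complexity).** Let $\mu$ be a positive probability vector, let $M=\operatorname{diag}(\mu)$, and let $\lambda_i$ be the eigenvalues of $M^{-1}\mathcal L$. For $\omega>0$, put

$$\kappa_\mu(\omega)=\operatorname{tr}\big[\omega M(\omega M+\mathcal L)^{-1}\big]=\sum_i\frac{\omega}{\omega+\lambda_i},\qquad\kappa(\omega)=\sup_\mu\kappa_\mu(\omega).$$

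The function $\kappa$ is nondecreasing, and $1\le\kappa_\mu\le n$. We often use that $\kappa(a\omega)\le a\kappa(\omega)$ for $a\ge1$. Moreover, $\kappa_\mu(\omega)=n-\operatorname{tr}[\mathcal L(\omega M+\mathcal L)^{-1}]$ is concave in $\mu$, so $\kappa$ is the value of a convex program.

**Lemma 3.** *The class $\mathcal C(\omega)=\{f\in[-1,1]^V:\mathcal V(f)\le\omega\}$ satisfies $\mathfrak R_{m,\mu}(\mathcal C(\omega))\le\sqrt{8\kappa(\omega)/m}$ for every $\mu$.*

*Proof.* By continuity we may assume that $\mu$ is positive. Write $f=f_++f_-$ with $f_\pm=(f\pm Pf)/2$. Both parts are bounded by $1$, and $\langle f_\pm,(I\mp P)f_\pm\rangle\le\mathcal V(f)$. With $B_\pm=\omega M+\Pi(I\mp P)$, this gives $f_\pm^\top B_\pm f_\pm\le2\omega$. By Cauchy–Schwarz and Jensen's inequality,

$$\mathbb E\sup_f\frac1m\sum_j\zeta_j(f_\pm)_{v_j}\le\sqrt{\frac{2\omega}m\sum_v\mu_v(B_\pm^{-1})_{vv}}.$$

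For $B_+$ the right side is $\sqrt{2\kappa_\mu(\omega)/m}$. For $B_-$, let $N=\omega M+\Pi$. The convergent series $B_\pm^{-1}=\sum_{s\ge0}(\pm N^{-1}\Pi P)^sN^{-1}$ shows that $(B_-^{-1})_{vv}\le(B_+^{-1})_{vv}$. Adding the two bounds proves the lemma. ∎

**Lemma 4.** *For every $\omega>0$ there is a set $S$ with $|S|\ge\kappa(\omega)/4$ such that every partition $S=S_+\cup S_-$ has $\operatorname{cap}(S_+,S_-)\le16\omega$.*

*Proof.* Choose $\mu$ with $k:=\kappa_\mu(\omega)\ge\kappa(\omega)/2$. Write $\mathcal L_T$ for the principal submatrix on $T$. Draw $S$ from the root distribution of a random spanning forest:

$$\Pr(S)=\frac{\det\mathcal L_{V\setminus S}\ \prod_{v\in S}\omega\mu_v}{\det(\omega M+\mathcal L)}.$$

Expanding in principal minors shows that these weights sum to one, and that

$$\mathbb Ez^{|S|}=\frac{\det(z\omega M+\mathcal L)}{\det(\omega M+\mathcal L)}=\prod_i\frac{z\omega+\lambda_i}{\omega+\lambda_i}.$$

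Thus $|S|$ is distributed as a sum of independent Bernoulli variables, with mean $k\ge1$ and variance at most $k$. The Paley–Zygmund inequality gives $\Pr(|S|\ge k/2)\ge1/8$.

When $\Pr(S)>0$, the matrix $\mathcal L_{V\setminus S}$ is invertible. Let $\Lambda$ be the Schur complement of $\mathcal L$ onto $S$. For $v\in S$,

$$\Lambda_{vv}=\frac{\det\mathcal L_{(V\setminus S)\cup\{v\}}}{\det\mathcal L_{V\setminus S}},\qquad\text{so}\qquad\Pr(S)\Lambda_{vv}=\omega\mu_v\Pr(S\setminus\{v\}).$$

Summing over $S$ and $v$ gives $\mathbb E\operatorname{tr}\Lambda\le\omega$. Hence $\Pr(\operatorname{tr}\Lambda>16\omega)\le1/16$, and some $S$ has both $|S|\ge k/2$ and $\operatorname{tr}\Lambda\le16\omega$.

The quadratic form of $\Lambda$ is the least energy of an extension from $S$ to $V$. Its off-diagonal entries are nonpositive, since $\mathcal L_{V\setminus S}^{-1}$ is entrywise nonnegative. Therefore $\operatorname{cap}(S_+,S_-)=\mathbf 1_{S_+}^\top\Lambda\mathbf 1_{S_+}\le\operatorname{tr}\Lambda$. ∎

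### 4.2 Generalization Error Bounds

For a set $\mathcal B$ of backbones of depth $L$, let $\mathcal F(\mathcal B,\delta)$ consist of the outputs of all networks with backbone in $\mathcal B$ and deficit at most $\delta$. Thus $\mathcal F(\mathcal B,0)$ is the corresponding GCN class. We write $\mathcal F_{L,\delta}$ when $\mathcal B$ consists of all nonexpansive backbones. Throughout, $\delta\in(0,1]$ unless we set it to zero.

#### 4.2.1 Generalization of Deep Networks

**Theorem 3.** *The following hold on every graph, for all $L,m\ge1$.*

*(a) If all layers in $\mathcal B$ are $e^r$-Lipschitz with $r\in[0,1]$, then*

$$\Gamma_m(\mathcal F(\mathcal B,\delta))\le C\sqrt{\frac{\kappa\big(1/L+r+\delta\log(e/\delta)\big)}m}.$$

*(b) The minimax excess risk satisfies*

$$\mathfrak M_m(\mathcal F_{L,\delta})\ge c\min\Big\{1,\ \frac1{\log(2L)}\sqrt{\frac{\kappa(\delta)}m}\Big\}.$$

*In particular, if $L\ge1/\delta$ and $m\ge\kappa(\delta)$, then*

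$$\frac c{\log(2L)}\sqrt{\frac{\kappa(\delta)}m}\ \le\ \mathfrak M_m(\mathcal F_{L,\delta})\ \le\ \Gamma_m(\mathcal F_{L,\delta})\ \le\ C\sqrt{\frac{\kappa(\delta)\log(e/\delta)}m}.$$

*Proof.* Part (a) follows from Theorem 1, Lemma 3 and (1).

For (b), apply Lemma 4 with $\omega=\delta/(C\log^2(2L))$, where $C$ is large. This gives a set $S$ of size $s\ge c\kappa(\delta)/\log^2(2L)$. By Theorem 2, every labeling $\sigma\in\{\pm1\}^S$ is fitted with margin $3/4$ by a nonexpansive network of deficit at most $\delta/2$.

Now use Assouad's argument. Let $v$ be uniform on $S$, and let $\Pr(y=\sigma_v\mid v)=(1+\theta)/2$, where $\theta=\frac14\min\{1,\sqrt{s/m}\}$. The network that fits $\sigma$ has ramp risk equal to the Bayes error. The ramp risk of any predictor is at least its classification error. Flipping one $\sigma_v$ changes the law of the sample by a Kullback–Leibler divergence of at most $3\theta^2m/s\le3/16$, and hence by less than $1/2$ in total variation. For uniformly random $\sigma$, any learner thus gets each $\sigma_v$ wrong with probability at least $1/4$. Its expected excess risk is at least $\theta/4$.

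The last display uses $1/L\le\delta$ and $\kappa(a\delta)\le a\kappa(\delta)$. ∎

#### 4.2.2 Generalization at Arbitrary Depth

For shallow networks, the term $1/L$ in Theorem 3(a) can be wasteful. We replace it by the complexity of the GCN class itself. The proof finds the region where attention changes the output, and shows that the output has small energy there. This requires a local form of Theorem 1.

**Lemma 5.** *Let $f$ be the output of a nonexpansive network with deficit at most $\delta$, and let $\chi:V\to(0,1]$. Then*

$$\mathcal V(\chi f)\le C\Big(\frac{\|\chi\|^2}L+\big(\delta+\mathcal E(\chi)\big)\log(2L)\Big).$$

*Proof.* We reweight the graph. Put

$$a_{vu}=\max\{\chi_v,\chi_u\},\quad s_v^2=\sum_uP_{vu}a_{vu}^2,\quad\pi'_v=\pi_vs_v^2,\quad P'_{vu}=P_{vu}a_{vu}^2/s_v^2.$$

Then $P'$ is reversible for $\pi'$. Also $\pi'\le\pi$ and $\sum_v\pi'_v\le2\|\chi\|^2$. Primes will mark quantities defined from $(P',\pi')$.

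Let $h_v^2=\sum_u(\sqrt{P_{vu}}-\sqrt{P'_{vu}})^2$. The triangle inequality in $L^2(P_v)$ gives

$$s_v^2h_v^2=\sum_uP_{vu}(a_{vu}-s_v)^2\le4\sum_uP_{vu}(a_{vu}-\chi_v)^2\le4\sum_uP_{vu}(\chi_u-\chi_v)^2.$$

Hence $\sum_v\pi'_vh_v^2\le8\mathcal E(\chi)$.

At a layer with input $H$, write $PH+e=P'H+e'$, where $e'=e+(P-P')H$. From $P_{vu}\le2P'_{vu}+2(\sqrt{P_{vu}}-\sqrt{P'_{vu}})^2$ we obtain

$$\operatorname{Var}_v(H)\le2\operatorname{Var}'_v(H)+8h_v^2.$$

Use this in the admissibility bound for $e$, and apply (3) to $(P-P')H$ with $q=P'_v$. It follows that $e'$ is $C(\delta^{(k)}+h^2)$-admissible with respect to $P'$. Lemma 2 with $T=L$ now bounds $\mathcal V'(f)$ by the right side of the claim.

Finally, let $z=P'f$. Since $\chi_uf_u-\chi_vz_v=\chi_u(f_u-z_v)+(\chi_u-\chi_v)z_v$,

$$\mathcal V(\chi f)\le\sum_{v,u}\pi_vP_{vu}(\chi_uf_u-\chi_vz_v)^2\le2\mathcal V'(f)+4\mathcal E(\chi).\qquad∎$$

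**Theorem 4.** *For every graph, every $L,m\ge1$, every node distribution $\mu$ and every set $\mathcal B$ of nonexpansive backbones of depth $L$,*

$$\mathfrak R_{m,\mu}(\mathcal F(\mathcal B,\delta))\le\mathfrak R_{m,\mu}(\mathcal F(\mathcal B,0))+C\Big(\frac{\kappa(\delta)\log^2(2L)}m\Big)^{1/5}.$$

*Proof.* Fix $\gamma\in(0,1]$ and a network with output $f$. Let $\tilde H^{(k)}$ and $\tilde f$ be computed by the same backbone with fixed aggregation. Put $b^{(k)}=8\delta^{(k)}$.

*Step 1: where attention matters.* Let $z_0=0$ and $z_k=\Phi_k(z_{k-1})$, so that $|z_k|\le1$. Define the function

$$W_k=|H^{(k)}-\tilde H^{(k)}|+\gamma|H^{(k)}-z_k|^2$$

on $V$. It is at most $2+4\gamma$. Abbreviate $H=H^{(k-1)}$, $e=e^{(k)}$ and $b=b^{(k)}$. Since $\Phi_k$ is nonexpansive, at every node

$$|H^{(k)}-\tilde H^{(k)}|\le P|H-\tilde H^{(k-1)}|+|e|,$$

$$|H^{(k)}-z_k|^2\le|PH-z_{k-1}+e|^2\le P|H-z_{k-1}|^2-\operatorname{Var}(H)+4|e|+b.$$

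Admissibility gives $5|e|\le\gamma\operatorname{Var}(H)+25b/(4\gamma)+5b$. Therefore

$$W_k\le PW_{k-1}+13b^{(k)}/\gamma.$$

Define $\psi_0=0$ and

$$a_k=\min\{1,13b^{(k)}/\gamma\},\qquad\psi_k=\min\{1,P\psi_{k-1}+a_k\}.$$

Then $W_k\le4\gamma+2\psi_k$ by induction. This is immediate where $\psi_k=1$, and follows from the recursion elsewhere. With $\psi=\psi_L$ we obtain

$$|f-\tilde f|\le4\gamma+2\psi.\tag{7}$$

*Step 2: a smooth cutoff.* The sequence $\psi_k$ itself satisfies the hypotheses of Lemma 2, because $a_k$ is $a_k$-admissible and truncation is nonexpansive. Since $\psi_0=0$, we get $\mathcal V(\psi)\le C\delta\log(2L)/\gamma$. Summing the recursion against $\pi$ gives $\|\psi\|^2\le\sum_v\pi_v\psi_v\le CL\delta/\gamma$.

Let $\chi$ be $(\psi+P\psi)/\gamma$, clipped to $[\sqrt\delta,1]$. The spectral theorem gives $\mathcal E(\psi+P\psi)\le2\mathcal V(\psi)$, so

$$\mathcal E(\chi)+\|\chi\|^2/L\le C\delta\log(2L)/\gamma^3.$$

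Where $\chi<1$ we have $\psi<\gamma$. By (7), $(1-\chi)|f-\tilde f|\le6\gamma$ everywhere.

*Step 3: decomposition.* Write

$$f=\tilde f+\chi f-\chi\tilde f+(1-\chi)(f-\tilde f).$$

By Lemma 5, both $\chi f$ and $-\chi\tilde f$ lie in $\mathcal C\big(C\delta\log^2(2L)/\gamma^3\big)$. This class does not depend on the network. Lemma 3 gives

$$\mathfrak R_{m,\mu}(\mathcal F(\mathcal B,\delta))\le\mathfrak R_{m,\mu}(\mathcal F(\mathcal B,0))+C\sqrt{\frac{\kappa(\delta)\log^2(2L)}{\gamma^3m}}+6\gamma.$$

Take $\gamma=(\kappa(\delta)\log^2(2L)/m)^{1/5}$. If this exceeds $1$, the claim is trivial. ∎

Let $m_\gamma(\mathcal F)$ be the least $m$ with $\sup_\mu\mathfrak R_{m,\mu}(\mathcal F)\le\gamma$.

**Corollary 1.** *On every graph, for every depth $L$ and every $0<\gamma\le c$,*

$$\max\Big\{m_\gamma(\mathcal F_{L,0}),\ \frac{c\,\kappa(\delta)}{\gamma^2\log^2(2L)}\Big\}\le m_\gamma(\mathcal F_{L,\delta})\le m_{\gamma/2}(\mathcal F_{L,0})+\frac{C\kappa(\delta)\log^2(2L)}{\gamma^5}.$$

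*Proof.* The lower bound follows from $\mathcal F_{L,0}\subseteq\mathcal F_{L,\delta}$, Theorem 3(b) and (1). The upper bound follows from Theorem 4, since $\mathfrak R_{m,\mu}$ is nonincreasing in $m$. ∎

**Remark 4.** For two layers, the depth considered by Wang et al., the logarithms are constants. At fixed accuracy, the structural term in both bounds is then $\Theta(\kappa(\delta))$.

#### 4.2.3 Implications: Discarded Edges Control Generalization

On a vertex-transitive graph, concavity and symmetry show that the uniform $\mu$ is optimal. Then $\kappa(\delta)=\sum_i\delta/(\delta+\lambda_i)$, where $\lambda_i$ are the eigenvalues of $I-P$. The standard spectra give the following orders for $1/n\le\delta\le1$.

| Graph | Order of $\kappa(\delta)$ |
|---|---|
| Cycle | $n\sqrt\delta$ |
| Square torus in two dimensions | $n\delta\log(e/\delta)$ |
| Vertex-transitive expander, or complete graph (global attention) | $n\delta$ |

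Three consequences follow.

First, an edge count alone does not determine generalization. A cycle and a bounded-degree expander have comparable numbers of edges, yet their complexities differ by a factor of order $\delta^{-1/2}$.

Second, using more edges protects against worst-case overfitting. The complexity $\kappa(\delta)$ falls as more edges become effective. Also, fix the number $k=\delta\eta_0$ of discarded edges. Then $\kappa_\mu(\delta)=\operatorname{tr}[kM(kM+\eta_0\mathcal L)^{-1}]$, and $\eta_0\mathcal L$ is the combinatorial Laplacian. Adding edges to the graph can only decrease this trace.

Third, attention can account for almost all of the capacity. With fixed aggregation, each nonexpansive layer contracts the variance under $\pi$ by the square of the second largest absolute eigenvalue of $P$. When that eigenvalue is bounded away from $1$, a depth of order $\log n$ makes every function in $\mathcal F_{L,0}$ nearly constant. At the same depth, $\mathcal F_{L,\delta}$ shatters $\Omega(n\delta/\log^2(2L))$ nodes.

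### 4.3 Structure-Aware Regularization

The upper bound can be evaluated after training.

**Corollary 2.** *Fix $L$ and $p\in(0,1)$. With probability at least $1-p$, every network (2) whose own values of $r$ and $\delta$ lie in $[0,1]$ satisfies*

$$\epsilon(f)\le\hat\epsilon(f)+C\sqrt{\frac{\kappa\big(1/L+r+\delta\log(e/\delta)\big)+\log(\log(4L)/p)}m}.$$

*Proof.* The argument of $\kappa$ lies in $[1/L,3]$, with $0\log(e/0)=0$. Cover this interval by $O(\log(4L))$ dyadic values $\omega$. For each class $\mathcal C(C\omega)$, apply Lemma 3, (1) and McDiarmid's inequality. A union bound and Theorem 1 finish the proof. ∎

Let $\operatorname{Ent}$ denote Shannon entropy. Jensen's inequality gives $\eta_v\ge\exp(\operatorname{Ent}(\alpha_v))$. Hence the deficit is at most

$$\max_k\sum_{i,v}\pi_v\big(\log d_v-\operatorname{Ent}(\alpha_v^{(k,i)})\big).$$

Penalizing this quantity controls the bound in Corollary 2. The penalty rewards attention that is spread over many edges.

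Theorems 1 and 2 also locate the balance with underfitting. Suppose that the labels are noiseless, with classes $S_\pm$. A deficit of $C\log^2(2L)\operatorname{cap}(S_+,S_-)$ suffices for zero risk. Conversely, if $f$ has zero risk, clipping $f+1/2$ to $[0,1]$ shows that $\operatorname{cap}(S_+,S_-)\le\mathcal E(f)$. Zero risk therefore requires

$$1/L+r+\delta\log(e/\delta)\ge c\,(1+\lambda_{\min}(P))\operatorname{cap}(S_+,S_-).$$

Pruning can thus help by reducing bias, which is compatible with the gains that Wang et al. report.

## 5 Conclusion

On every graph, the sample cost of unrestricted attention is $\kappa(\delta)$, a Laplacian resolvent trace evaluated at the fraction of discarded edges. Up to logarithms of the depth, it gives the minimax rate for deep networks and the additive structural term at fixed accuracy for all depths.

The results are worst-case statements and have limits. We do not claim that the logarithms or the exponent $1/5$ are optimal. The lower bound uses trainable inputs together with masks or dot-product scores, and we have not proved it for the additive score of the original GAT. A separate skip channel counts in (2) as a head that attends only to its own node, so it has a large deficit. Finally, $\kappa(\delta)\ge\kappa_\pi(\delta)\ge n\delta/3$, so the upper bounds require on the order of $n\delta$ labels or more. Theorem 3(b) shows that, up to logarithms, this can be avoided only by further restricting the attention, the backbone or the data.
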